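\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{rem}{\sc Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{{\itshape Testing for equality between two transformations\\ when the noise distribution is unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noise of unknown distribution is observed through an unknown increasing transformation. An independent copy, added to a signal of known distribution, is observed through a second one. We ask whether the equality of the two transformations can be tested. We construct a rank test whose level holds for every noise and every sample size. It is consistent against every alternative at which some test has power above its level. Against local offsets it attains the optimal detection rate, which depends on the tail of the noise. This rate can be $n^{-1/2}$, any slower power of $n$, or $(\log n)^{-2}$ with a sharp constant. In a last regime, small fixed offsets cannot be detected. The proofs treat the null hypothesis as the equation of a standing front.
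\end{abstract}

\section{Introduction}

A signal $Y$ often undergoes two contaminations before it is recorded. A noise $Z$ is added, and the device applies an increasing function $g$, so that one observes
\begin{equation}\label{one}
X=g(Y+Z).
\end{equation}
When $g$ is known, recovering the law of $Y$ is a deconvolution problem. An unknown noise law is then usually learned from a blank sample, recorded without signal (Neumann \cite{neu}). When $g$ and the noise law are both unknown, $g$ can be estimated at rate $n^{-1/2}$ from pairs $(Y,X)$ (Horowitz \cite{hor}, Chiappori \emph{et al.} \cite{ckk}). For unpaired data, Rigollet and Weed \cite{rw} and Balabdaoui \emph{et al.} \cite{bdd} study the different model $g(Y)+Z$, with a noise law that is known or can be estimated separately.

Boutahar and Pommeret \cite{bp} mention (\ref{one}), and then test the equality of two transformations in its noiseless version. They require the laws of the two transformed variables to be known or directly sampled, and they detect differences of order $n^{-1/2}$.

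In this paper we put the noise back and leave its law unknown. We observe a blank sample and a sample with signal,
\begin{equation}\label{model}
X=g(Z),\qquad \tilde X=\tilde g(Y+\tilde Z),
\end{equation}
where $Z$ and $\tilde Z$ have the same unknown law. The law of $Y$ is known, but its values are not recorded. We test
$$H_0: g=\tilde g\qquad\mbox{against}\qquad H_1: g\neq\tilde g .$$
Under $H_0$ two unknown functions are available to fit two observed distributions, so it is not clear that anything can be tested. We obtain two kinds of results.
\begin{itemize}
\item \emph{General alternatives.} One rank test is consistent against every alternative that any test can detect (Proposition \ref{p1}). For symmetric $Y$ these alternatives have an explicit description (Proposition \ref{p2}).
\item \emph{Local alternatives.} The same test attains the optimal rate against offsets $\tilde g=g(\cdot+\delta)$ (Proposition \ref{p3}, the main result). For example, let $Y\sim{\cal N}(\theta,1)$, let $Z$ be standard logistic and let $\delta>0$. The rate is $n^{-1/2}$ for $0\le\theta<3/4$ and $n^{-2(1-\theta)}$ for $3/4<\theta<1$. For $\theta=1$ there is a sharp threshold at $\pi^2/(8\log^2n)$. For $\theta>1$ small fixed offsets cannot be detected.
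\end{itemize}

The reason is that $H_0$ is the equation of a front of speed zero, whose nonlinearity is the P--P curve of the two samples. The data say nothing about this curve at heights much below $1/n$, and the speed of a front can be very sensitive to that region. This sensitivity is well known for reaction--diffusion equations with a cut-off. The logarithmic effect is due to Brunet and Derrida \cite{bd}, with a proof in Dumortier \emph{et al.} \cite{dpk}. The power that appears below was found by Kessler \emph{et al.} \cite{kns}; see also Benguria and Depassier \cite{ben}. Derrida \cite{der} treats the transition between the two effects in a solvable model. The point where we lose the rate $n^{-1/2}$ corresponds to the boundary between the fully pushed and semi-pushed waves of Birzu \emph{et al.} \cite{bhk}. We also borrow the recursion of Weinberger \cite{wei} and the use of perturbed fronts as barriers from Fife and McLeod \cite{fm}. These works concern the speed for a given equation. To our knowledge, the testing problem (\ref{model}) and its link with fronts have not been studied.

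Section 2 constructs the test and studies it under general and local alternatives. Section 3 works out the case of a Gaussian signal.

\section{The test statistic}

\subsection{Construction}

We observe two independent i.i.d. samples $X_1,\dots,X_n$ and $\tilde X_1,\dots,\tilde X_n$ from (\ref{model}), with $Y$ independent of $\tilde Z$. Let ${\cal F}$ be the set of continuous, strictly increasing distribution functions on $\R$. We assume throughout:
\begin{itemize}
\item $(A_1)$ $Y$ has a positive density on $\R$, the distribution function $F$ of $Z$ belongs to ${\cal F}$, and $g,\tilde g$ are increasing homeomorphisms of $\R$.
\end{itemize}
A test has level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ for all such $F$ and all $g=\tilde g$.

Put $Ku(x)=E\,u(x-Y)$. Then $Ku$ is continuous for bounded measurable $u$, and $Ku\in{\cal F}$ for every distribution function $u$. Let $\rho=F_X\circ F_{\tilde X}^{-1}$, extended by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. Under $H_0$ we have $F_X\circ g=F$ and $F_{\tilde X}\circ g=KF$, hence
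\begin{equation}\label{front}
F=\rho(KF).
\end{equation}
Thus $F$ is a standing front of the recursion $u\mapsto\rho(Ku)$. We shall reject $H_0$ when a confidence bound for $\rho$ makes fronts move.

Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, and put
$$d_i=\sqrt i\,\big(1+\min\{\log i,\log(n/i)\}\big),\qquad S_n=\max_{i\le n}|nU_{(i)}-i|/d_i .$$
Let $A$ be the $(1-\alpha/4)$-quantile of $S_n$. For $s\in[0,1]$ define, with $\max\emptyset=0$,
$$\hr(s)=\max\Big\{\frac{(i-1-Ad_i)_+}{n}:\ X_{(i)}\le\tilde X_{(j)}\mbox{ for some $j$ with }j+Ad_j\le ns\Big\}.$$
For a nondecreasing $\varphi:[0,1]\to[0,1]$, set
$$v_0={\bf 1}_{[0,\infty)},\qquad v_{k+1}=\max\{v_0,\varphi(Kv_k)\},\qquad I(\varphi)=\lim_{x\to-\infty}\lim_{k\to\infty}v_k(x).$$
The limits exist because $v_k(x)$ is nondecreasing in $k$ and in $x$, and $I$ is nondecreasing in $\varphi$. Let $T^+=I(\hr)$. Let $T^-$ be the same statistic for the \emph{reflected problem}, in which $X,\tilde X,Y$ are replaced by $-X,-\tilde X,-Y$. The test rejects $H_0$ when
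\begin{equation}\label{test}
T=\max(T^+,T^-)>0 .
\end{equation}
It uses only the ranks and the law of $Y$.

\begin{lem}\label{band}
(i) With probability at least $1-\alpha/2$, $\hr\le(\rho-1/n)_+$.

(ii) For fixed $\rho$ and $\eps>0$, $P(\hr\ge(\rho-\eps)_+)\to1$.

(iii) Let $\beta\in[0,1)$, $\beta\ne1/2$, and $e_n(\beta)=n^{-\min(1/2,1-\beta)}$. If $\rho$, which may depend on $n$, has a fixed Lipschitz constant $\Lambda$, then $\hr(s)\ge\rho(s)-O_P(1)\,e_n(\beta)s^\beta$ uniformly in $s\in[0,1]$.
\end{lem}

\pf Write $U_{(i)}=E_i/E_{n+1}$, where the $E_i$ are partial sums of standard exponential variables. Kolmogorov's inequality on dyadic blocks gives
$$P\Big(\max_{i\le n}\frac{|E_i-i|}{d_i}>t\Big)\le\frac C{t^2}\sum_{0\le k\le\log_2n}\big(1+\min\{k,\log_2n-k\}\big)^{-2}\le\frac{C'}{t^2}.$$
Also $n/E_{n+1}=1+O_P(n^{-1/2})$ and $i/\sqrt n\le d_i$. So $S_n$ is tight and $A$ is bounded in $n$.

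Now take $U_{(i)}=F_X(X_{(i)})$ and $\tilde U_{(j)}=F_{\tilde X}(\tilde X_{(j)})$, with statistics $S_n,\tilde S_n$. The inequality $X_{(i)}\le\tilde X_{(j)}$ is equivalent to $U_{(i)}\le\rho(\tilde U_{(j)})$. If $S_n,\tilde S_n\le A$, each pair in the definition of $\hr(s)$ satisfies $(i-Ad_i)/n\le U_{(i)}\le\rho(\tilde U_{(j)})\le\rho(s)$. This proves (i).

For (iii), suppose that $A,S_n,\tilde S_n\le B$ and put $h=e_n(\beta)s^\beta$. If $s<1/n$, then $\rho(s)\le\Lambda h$ and we are done. Otherwise $h\ge1/n$. Take $j=\lfloor n(s-C_1h)\rfloor$ and $i=\lfloor n(\rho(s)-C_2h)\rfloor$. If one of them is less than $1$, again $\rho(s)=O(h)$. If not, the bound $d_k/n\le C_\beta e_n(\beta)(k/n)^\beta$ gives $d_i,d_j\le Cnh$, with $C$ independent of $C_1,C_2$. Choose $C_1=BC$, so that $j+Ad_j\le ns$. For $C_2$ large,
$$U_{(i)}\le\rho(s)-(C_2-BC)h\le\rho(s)-\Lambda(C_1+1+BC)h\le\rho(\tilde U_{(j)}).$$
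Hence $\hr(s)\ge(i-1-Ad_i)/n\ge\rho(s)-O(h)$. For (ii), repeat this with $\beta=0$ and $i=\lfloor n(\rho(s)-\eps/2)\rfloor$, using the uniform continuity of $\rho$. \fin

\subsection{Behaviour of the test under general alternatives}

Let $\Delta$ be the total variation distance from the law of $(X_1,\tilde X_1)$ to the set of its possible laws under $H_0$. As in Bahadur and Savage \cite{bs},
\begin{equation}\label{power}
\mbox{every test of level $\alpha$ has power at most }\alpha+n\Delta .
\end{equation}
For any continuous distribution function $u$ we have
\begin{equation}\label{tv}
\Delta\le d_{TV}\big(u,\rho(Ku)\big).
\end{equation}
Indeed, $h=F_{\tilde X}^{-1}\circ Ku$ is an increasing homeomorphism. The model with noise law $u$ and common transformation $h$ reproduces the law of $\tilde X$, and the true distribution function of $h^{-1}(X)$ is $\rho(Ku)$. Mixing $u$ with a normal law of small weight puts it in ${\cal F}$ at an arbitrarily small cost.

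We write $[t]_0^1=\min(1,t_+)$ and $t_-=\max(-t,0)$.

\begin{prop}\label{p1}
Let $(A_1)$ hold. The test (\ref{test}) has level $\alpha$ for every $n$. For fixed laws of $X$ and $\tilde X$, the following are equivalent:

(i) $\Delta=0$;

(ii) $\inf_u\|u-\rho(Ku)\|_\infty=0$, the infimum being over distribution functions.

\noindent If they hold, no test of level $\alpha$ has power above $\alpha$, whatever $n$. If they fail, the power of (\ref{test}) tends to $1$.
\end{prop}

\pf Suppose that $\|u-\rho(Ku)\|_\infty<\eps$, and put $v=\max\{v_0,u(\cdot+b)\}$. Since $\|v-u(\cdot+b)\|_\infty\le1-u(b)$, we have $(\rho(Kv)-\eps)_+\le v$ for large $b$. By induction $v$ bounds the recursion for $\varphi=(\rho-\eps)_+$, and so
\begin{equation}\label{zero}
I((\rho-\eps)_+)=0 .
\end{equation}
Under $H_0$ this applies to $u=F$ and $\eps=1/n$. Lemma \ref{band}(i) gives $P(T^+>0)\le\alpha/2$, and likewise for $T^-$. This proves the level.

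Let (iii) be the statement that (\ref{zero}) holds for every $\eps>0$, both in the original and in the reflected problem. We have just seen that (ii) implies (iii). If (iii) fails, the power tends to $1$ by Lemma \ref{band}(ii). In particular (i) implies (iii), by (\ref{power}). It remains to deduce (i) and (ii) from (iii).

Fix $\eps\in(0,1/2)$. The limit $v$ of the recursion satisfies
$$v\ge(\rho(Kv)-\eps)_+,\qquad v=1\mbox{ on }[0,\infty),\qquad v(-\infty)=0 .$$
If $v^*$ is its analogue in the reflected problem, then $w(x)=1-v^*(1-x)$ is nondecreasing and satisfies
$$w\le\min\{1,\rho(Kw)+\eps\},\qquad w=0\mbox{ on }(-\infty,1],\qquad w(+\infty)=1 .$$
Let $a$ be continuous and nondecreasing, equal to $-\eps$ on $(-\infty,0]$ and to $\eps$ on $[1,\infty)$. The map $\Theta u=[\rho(Ku)+a]_0^1$ preserves order and sends nondecreasing functions to continuous nondecreasing functions. We have $w\le v$, $\Theta w\ge w$ and $\Theta v\le v$. Hence $\Theta^kw$ increases to a fixed point $u$ between $w$ and $v$, which is a continuous distribution function.

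Clearly $\|u-\rho(Ku)\|_\infty\le\eps$. On the interval where $\eps<\rho(Ku)<1-\eps$, the measure $du=d\rho(Ku)+da$ dominates $d\rho(Ku)$. So (\ref{tv}) gives $\Delta\le2\eps$. \fin

For a symmetric signal the criterion does not depend on the law of $Y$. It is the equal-area condition for standing fronts (compare Alberti and Bellettini \cite{ab}). Its finite version, used in the proof, is the description of score vectors in paired comparisons; see Joe \cite{joe}.

\begin{prop}\label{p2}
Let $(A_1)$ hold, let $Y$ be symmetric about $0$, and put $R=F_{\tilde X}\circ F_X^{-1}$. Then $\Delta=0$ if and only if
\begin{equation}\label{cx}
P(\tilde X_1\le X_1)=\frac12\qquad\mbox{and}\qquad\int_0^sR(t)\,dt\ge\frac{s^2}2\quad\mbox{for all }s\in[0,1].
\end{equation}
\end{prop}

\pf Note that $P(\tilde X_1\le X_1)=\int_0^1R$. Let $G$ be the distribution function of $Y$. Under $H_0$, $R(t)=\int_0^1G(F^{-1}(t)-F^{-1}(t'))\,dt'$. Since $G(x)+G(-x)=1$, this integrand has integral $s^2/2$ over $[0,s]^2$, which gives (\ref{cx}). If $\Delta=0$, then $R$ is a uniform limit of null curves, so (\ref{cx}) still holds.

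Conversely, assume (\ref{cx}). For $1\le i\le N$ put $r_i=(N-1)\int_{(i-1)/N}^{i/N}R+\frac1{2N}$. For a set $J$ of $k$ indices, (\ref{cx}) and the monotonicity of $R$ give
$$\sum_{i\in J}\Big(r_i-\frac12\Big)\le\Big(1-\frac1N\Big)\frac{k(N-k)}{2N},$$
with equality for $k=N$. Integrating over the level sets of $q\in\R^N$, we get $\sum_i(r_i-\frac12)q_i\le(1-\frac1N)\frac1{4N}\sum_{i,j}|q_i-q_j|$. Let $\Gamma(x)=\int_0^x(G-\frac12)$, so that $\Gamma(x)\sim|x|/2$ at infinity. The function
$$q\mapsto\frac1{2N}\sum_{i,j}\Gamma(q_i-q_j)-\sum_i\Big(r_i-\frac12\Big)q_i$$
is therefore coercive modulo constant vectors, and has a minimizer. If $u$ is the empirical distribution function of its coordinates, the first order conditions read $Ku(q_i)=r_i$. Thus the $q_i$ increase, and $r_i\le Ku\le r_{i+1}$ where $u=i/N$, with $r_0=0$ and $r_{N+1}=1$. Since $\max_i|r_i-R(i/N)|\to0$ and $\rho=R^{-1}$, condition (ii) of Proposition \ref{p1} follows. \fin

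\subsection{Behaviour of the test under local alternatives}

We now fix $F$ and $g$ and consider the offsets $\tilde g=g(\cdot+\delta)$, with $\delta=\delta_n$. We need two more assumptions.
\begin{itemize}
\item $(A_2)$ $M(t)=Ee^{-tY}$ is finite for all real $t$, and $EY\ge0$.
\item $(A_3)$ $F$ has a positive log-concave density $p$ with finite Fisher information. As $x\to-\infty$, either $p(x)=c_0e^{\lambda x}(1+O(e^{\gamma x}))$ for some $c_0,\lambda,\gamma>0$, or $x^{-1}\log p(x)\to\infty$. In the second case we put $\lambda=M(\lambda)=\infty$.
\end{itemize}
The sign of $EY$ can be arranged by reflection. Assumption $(A_3)$ covers normal, logistic, Laplace and Gumbel noises. It describes only the alternative: the level is still required over all of ${\cal F}$.

We say that $(\delta_n)$ is \emph{detected} if the power of (\ref{test}) tends to $1$. It is \emph{undetectable} if the power of every sequence of tests of level $\alpha$ has upper limit at most $\alpha$. We call $r_n$ the \emph{detection rate} if offsets with $|\delta_n|/r_n\to\infty$ are detected and those with $\delta_n/r_n\to0$ are undetectable.

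The function $M$ is strictly convex and tends to infinity at both ends. If $\lambda<\infty$ and $M'(\lambda)>0$, there is therefore a unique $\nu>0$ with
$$M(\lambda-\nu)=M(\lambda).$$

\begin{prop}\label{p3}
Let $(A_1)$--$(A_3)$ hold.
\begin{itemize}
\item[a.] If $M(\lambda)>1$, the detection rate is $n^{-1/2}$ for offsets of either sign.
\end{itemize}
Suppose now that $M(\lambda)\le1$, and consider positive offsets.
\begin{itemize}
\item[b.] If $M'(\lambda)>0$ and $\nu>\lambda/2$, the detection rate is $n^{-1/2}$. If $\nu=\lambda/2$, offsets $o(n^{-1/2})$ are undetectable and $n^{-1/2+\eta}$ is detected for every $\eta>0$.
\item[c.] If $M'(\lambda)>0$ and $\nu<\lambda/2$, the detection rate is $n^{-\nu/\lambda}$.
\item[d.] If $M'(\lambda)=0$, put $\sigma^2=M''(\lambda)/M(\lambda)$. Then
$$\delta_n=\xi\,\frac{\pi^2\lambda\sigma^2}{8\log^2n}$$
is detected if $\xi>1$ and undetectable if $0<\xi<1$.
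\item[e.] If $M'(\lambda)<0$, then $\Delta=0$ for all sufficiently small fixed $\delta>0$.
\end{itemize}
Finally, for negative offsets:
\begin{itemize}
\item[f.] If $M(\lambda)<1$, then $\Delta=0$ whenever $\lambda^{-1}\log M(\lambda)<\delta<0$.
\end{itemize}
\end{prop}

\pf We first study the P--P curve of the alternative. We then prove detection by building fronts that move, and the lower bounds by building null models close to the alternative. The positive constants $c,C$ do not depend on $n$, $\delta$ or the point $x$.

\paragraph{Step 1. The curve $\rho_\delta$.}
Under the offset $\delta$ the curve $\rho=\rho_\delta$ satisfies
$$\rho_\delta(KF(x))=F(x+\delta),\qquad\rho_\delta'(KF(x))=p(x+\delta)/Kp(x).$$
By log-concavity, $p(x-y)/p(x)$ tends to $e^{-\lambda y}$ as $x\to-\infty$, and to $e^{\lambda'y}$ as $x\to+\infty$ for some $\lambda'\in(0,\infty]$. Fatou's lemma gives
$$\liminf_{x\to-\infty}\frac{Kp(x)}{p(x+\delta_0)}\ge Ee^{-\lambda(Y+\delta_0)},\qquad\liminf_{x\to+\infty}\frac{Kp(x)}{p(x-\delta_0)}\ge Ee^{\lambda'(Y-\delta_0)} .$$
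For small $\delta_0>0$ the second bound exceeds $1$, because $EY\ge0$. So does the first if $M(\lambda)>1$. Since $p$ is monotone in each tail, there are $\Lambda<\infty$ and $\kappa<1$ with the following property, for all $|\delta|\le\delta_0$.
\begin{itemize}
\item[(P)] $\rho_\delta$ is $\Lambda$-Lipschitz. It is $\kappa$-Lipschitz on a fixed neighbourhood of $[1,\infty)$ and, if $M(\lambda)>1$, on a fixed neighbourhood of $(-\infty,0]$.
\end{itemize}

For the rest of this step let $\lambda<\infty$. The function $F$ is log-concave too, so $F(x+t)\le F(x)e^{rt}$ for all $t$, where $r=p(x)/F(x)\in(0,\lambda]$. Hence $KF(x-\delta)\le F(x)M(r)e^{-r\delta}$. The map $r\mapsto M(r)e^{-r\delta}$ is convex and equals $1$ at $0$. Therefore, for any real $\delta$,
\begin{equation}\label{mono}
M(\lambda)e^{-\lambda\delta}<1\quad\Longrightarrow\quad\rho_\delta(s)>s\ \mbox{ for all }s\in(0,1).
\end{equation}

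Let $P^*$ and $E^*$ refer to the law of $Y$ tilted by $e^{-\lambda Y}/M(\lambda)$, and put
$$Q\psi(x)=E^*\psi(x-Y),\qquad\bar Q\psi(x)=E^*\big[(1+e^{-\gamma Y})\,|\psi(x-Y)|\big].$$
The operator $Q$ multiplies $e^{-tx}$ by $m(t)=M(\lambda-t)/M(\lambda)$. In cases b and c, $m<1$ on $(0,\nu)$, $m(\nu)=1$, and $m>1$ beyond $\nu$. Moreover $\nu\le\lambda$, since $M>1$ on $(-\infty,0)$. In case d, $E^*Y=0$ and $E^*Y^2=\sigma^2$.

There is $x_1\le0$ such that, for $x\le x_1$, $0\le\delta\le\delta_0$ and every measurable $\psi$ with $|\psi|\le1$,
\begin{equation}\label{lin}
\left|\frac{\rho_\delta\big(K(F-F\psi)(x)\big)}{F(x)}-e^{\lambda\delta}\big(1-Q\psi(x)\big)\right|\le Ce^{\gamma x}\big(\delta+\bar Q\psi(x)\big).
\end{equation}
Indeed, $p$ and $\lambda F$ both equal $c_0e^{\lambda x}(1+O(e^{\gamma x}))$ on the whole line. For $x\le x_1$ this yields
\begin{align*}
\rho_\delta(KF(x))&=F(x)\{e^{\lambda\delta}+O(\delta e^{\gamma x})\},\\
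K(F\psi)(x)&=M(\lambda)F(x)\{Q\psi(x)+O(e^{\gamma x}\bar Q\psi(x))\},\\
\rho_\delta'(s)&=e^{\lambda\delta}M(\lambda)^{-1}\{1+O(e^{\gamma x})\}\qquad\mbox{for }0<s\le2KF(x).
\end{align*}
The mean value theorem now gives (\ref{lin}).

\paragraph{Step 2. A criterion for rejection.}
Raising the $\tilde X_j$ raises $\hr$ and $T^+$. To prove that positive offsets are detected we may thus assume $\delta\to0$. By (P) and Lemma \ref{band}(iii), it suffices to show, for one $\beta$, every fixed $B$ and large $n$, that $T^+>0$ whenever
$$\hr(s)\ge\underline\rho(s):=\rho_\delta(s)-B\min\{n^{-1/2},e_n(\beta)s^\beta\}\qquad\mbox{on }[0,1].$$
For this it is enough to find a continuous $u:\R\to[0,1]$ that vanishes on some $(-\infty,x_*]$, has a positive limit at $+\infty$, and satisfies
\begin{equation}\label{sub}
\inf_{x\ge x_*}\{\underline\rho(Ku(x))-u(x)\}>0 .
\end{equation}
Indeed, the infimum then stays positive on a slightly larger half-line. As $u$ is uniformly continuous and $\hr\ge0$, we get $\hr(Ku)\ge u(\cdot+\eta)$ on $\R$ for some $\eta>0$. By induction $v_k\ge u(\cdot+x_*+k\eta)$, so $T^+\ge u(+\infty)>0$.

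In case a, take $n^{-1/2}\ll\eps\ll\delta$ and $u=(F-\eps)_+$, so that $Ku\ge KF-\eps$. By (P), $\rho_\delta(Ku)\ge F-\kappa\eps$ outside a fixed compact set. On that set, $\rho_\delta(Ku)\ge F+c\delta-\Lambda\eps\ge F$. This gives (\ref{sub}). The argument uses only (P), which in this case is invariant under reflection. So $T^-$ detects negative offsets in the same way.

In cases b, c and d we take $n^{-1/2}\ll\eps\ll\delta$ and $u=F(1-\psi)$. Here $\psi$ will be continuous, equal to $1$ on $(-\infty,x_*]$, and such that
$$\eps\le\psi\le\min\{1,\eps(1+b)\},$$
where $b$ is a fixed finite sum of functions $e^{-tx}$ with $t>0$. Then $Ku\ge KF-\eps(1+Kb)$. To the right of some fixed point, (P) gives
$$\rho_\delta(Ku)-u\ge\eps\{F-\kappa(1+Kb)\}\ge c\eps .$$
On any fixed compact set the same difference is at least $c\delta-C\eps\ge\eps$ for large $n$. This settles (\ref{sub}) on $[x_0,\infty)$ for every fixed $x_0$.

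On $[x_*,x_0]$ we use (\ref{lin}), $\rho_\delta\ge\rho_0$ and $Ku\le KF$. It remains to check there, for some fixed $x_0\le x_1$ and either $\delta'=0$ or $\delta'=\delta$, that
\begin{equation}\label{U}
e^{\lambda\delta'}(1-Q\psi)-(1-\psi)>Ce^{\gamma x}(\delta'+\bar Q\psi)+CBe_n(\beta)e^{-(1-\beta)\lambda x}.
\end{equation}
The constants in (\ref{U}) and in Step 3 do not depend on $x_0$. We choose first $-x_0$ large and then $n$ large.

\paragraph{Step 3. Detection in cases b, c and d.}
\emph{Case b.} If $\nu>\lambda/2$, take $\mu\in(\lambda/2,\nu)$, $\beta=1-\mu/\lambda$, $\delta'=0$ and
$$\psi=\min\{1,\eps+\eps e^{-\mu x}\}.$$
Here and below $x_*$ is the largest point where $\psi=1$. The left side of (\ref{U}) is at least $(1-m(\mu))\eps e^{-\mu x}$. The right side is at most $C(e^{\gamma x_0}\eps+Be_n(\beta))e^{-\mu x}$, and $e_n(\beta)=n^{-1/2}\ll\eps$. So (\ref{U}) holds. If $\nu=\lambda/2$, the same argument applies with $\mu$ slightly below $\nu$ and $\eps\gg e_n(\beta)=n^{-\mu/\lambda}$.

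\emph{Case c.} Take $n^{-\nu/\lambda}\ll\eps\ll\delta$ and $\delta'=0$. Fix $\mu\in(0,\nu)$ with $\mu>\nu-\gamma$, and $a\in(0,1)$ with $1-\beta:=(1+a)\nu/\lambda<1/2$. Put
$$z=\eps e^{-\nu x},\qquad\chi(z)=\int_0^z\frac{dt}{1+t^a},\qquad\psi=\min\{1,\eps+\eps e^{-\mu x}+\chi(z)\}.$$
The function $\chi$ is concave and unbounded, so $z$ is bounded on $[x_*,\infty)$. Since $E^*e^{\nu Y}=1$, subtracting the tangent of $\chi$ at $z$ gives
$$\chi(z)-E^*\chi(ze^{\nu Y})\ge P^*\big(e^{\nu Y}\le\tfrac12\big)\int_{z/2}^z\{\chi'(t)-\chi'(z)\}\,dt\ge cz^{1+a}.$$
The left side of (\ref{U}) is thus at least $c(\eps e^{-\mu x}+z^{1+a})$. As $\chi(z)\le z$, the right side is at most
$$C\eps e^{(\gamma-\nu)x}+CB\,(n^{-\nu/\lambda}/\eps)^{1+a}z^{1+a},$$
and (\ref{U}) follows.

\emph{Case d.} Put $L=\lambda^{-1}\log n$, $\tau=\sigma^2/(2L^2)$ and $\omega=\frac\pi2\sqrt\xi$, so that $\lambda\delta=\tau\omega^2$. Fix $\omega_1\in(\pi/2,\omega)$. Take $a\in(1/2,1)$ so close to $1$ that the first positive root $t_*$ of $a(1-\cos\omega_1t)=1$ is less than $1$. Let $\eps=L^{-3}$, $\beta=3/4$, $\delta'=\delta$ and
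$$f(x)=\cos\big(\omega_1(x+\sqrt L)_-/L\big),\qquad\psi^\circ=\eps+a(1-f).$$
The largest root $x_*$ of $\psi^\circ=1$ is $-(t_*+o(1))L$. Put $\psi=\psi^\circ$ on $[x_*,\infty)$ and $\psi=1$ elsewhere. For large $n$ we have $\psi\le\eps(1+e^{-x})$, as required in Step 2.

Since $\psi\le\psi^\circ$ on $[x_*-cL,\infty)$, we have $Q\psi\le Q\psi^\circ+O(L^{-3})$ on $[x_*,\infty)$. Next, $f'$ is Lipschitz, $|f'|\le\omega_1/L$, and $f''\ge-\omega_1^2L^{-2}f$ almost everywhere. Taylor's formula gives $Qf\ge(1-\tau\omega_1^2)f-O(L^{-3})$. Using $af=(1-\psi)-(1-a)+\eps$, we find that the left side of (\ref{U}) is at least
$$\tau(\omega^2-\omega_1^2)(1-\psi)+\tau\omega_1^2(1-a)-O(L^{-3})\ge cL^{-2}.$$
As $\psi\le C(1+x^2)L^{-2}$ on $\R$, the right side is at most
$$Ce^{\gamma x}(1+x^2)L^{-2}+CBn^{-(1-t_*)/4+o(1)}.$$
This proves (\ref{U}) and completes the statements on detection.

\paragraph{Step 4. Null models close to the alternative.}
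The squared Hellinger distance between $p$ and $p(\cdot-\delta)$ is $O(\delta^2)$, and it does not increase when we add $Y$ and apply $g$. So offsets $o(n^{-1/2})$ are always undetectable, which finishes a and b. For the other cases we use the following lemma.

\begin{lem}\label{cut}
Suppose that $\rho(s)>s$ on $(0,1)$, and let $0<t<1/2$. Let $w\ge0$ be bounded and measurable, with $w(-\infty)=0$ and $w(+\infty)\ge1$. If $\rho(Kw)\le w$ wherever $Kw>t$, then $\Delta\le\rho(2t)$.
\end{lem}

To prove it, put $\rho^t(s)=\rho(\min\{s,2(s-t)\})$. Then $\rho^t(Kw)\le w$ on $\R$. Choose a continuous nondecreasing $u_0$ with $0\le u_0\le w$ and $u_0(+\infty)=2t$. The iterates $u_{k+1}=\max\{u_0,\rho^t(Ku_k)\}$ increase to a continuous nondecreasing solution of $u=\max\{u_0,\rho^t(Ku)\}$, with $u\le\min(1,w)$. The limit $s=u(+\infty)$ satisfies $s\ge2t$ and $s\ge\rho(s)$, so $s=1$ and $u$ is a distribution function. On the half-line $\{Ku\ge2t\}$ we have $u=\rho(Ku)$, and this half-line has mass $1-\rho(2t)$. The lemma follows from (\ref{tv}).

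In case f, apply (\ref{mono}) and the lemma with $w=F$, and let $t\to0$.

In cases c, d and e we have $\delta>0$, so (\ref{mono}) applies again. We take
$$w(x)=F(x)\big\{1-\phi(x-x_0)+D\delta\,{\bf 1}_{\{x>x_0\}}\big\},$$
where $x_0\le x_1$ and $\phi:\R\to[0,1]$ vanishes on $[0,\infty)$. To choose $D$, fix $x_2>0$ such that $F(x_2)>\kappa$ and $\rho_\delta$ is $\kappa$-Lipschitz on $[KF(x_2),\infty)$. Then take $D\ge2\lambda$ with $D(F(x_2)-\kappa)\ge\|p\|_\infty$. We check $\rho_\delta(Kw)\le w$ in three regions, for small $\delta$.

For $x\ge x_2$, the bound $Kw\le KF+D\delta$ gives
$$\rho_\delta(Kw(x))\le F(x+\delta)+\kappa D\delta\le F(x)(1+D\delta)=w(x).$$
For $x_0<x<x_2$, the positivity of the density of $Y$ gives $Kw\le KF$, provided that
\begin{equation}\label{mid}
\delta\le c(x_0)\inf_{[-2,-1]}\phi
\end{equation}
for a suitable $c(x_0)>0$. Then $\rho_\delta(Kw)\le e^{\lambda\delta}F\le w$.

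For $x=x_0+y$ with $y\le0$, we use (\ref{lin}) and $P^*(Y<y)\le Ce^{\gamma y}$. They show that it suffices to have
\begin{equation}\label{L}
1-\phi(y)-e^{\lambda\delta}\big(1-Q\phi(y)\big)\ge Ce^{\gamma y}\big(\delta+e^{\gamma x_0}\bar Q\phi(y)\big),
\end{equation}
where $C$ does not depend on $x_0$ or $\phi$.

For $y<-\ell$ we have $Kw\le2KF\le Ce^{-\lambda\ell}$. So if (\ref{mid}) holds and (\ref{L}) holds on $[-\ell,0]$, with $\ell$ large, Lemma \ref{cut} and (P) give
\begin{equation}\label{dist}
\Delta\le Ce^{-\lambda\ell}.
\end{equation}

\paragraph{Step 5. Lower bounds in cases c, d and e.}
Again we choose first $-x_0$ large, and then $n$ large or $\delta$ small.

\emph{Case c.} Let $\delta\ll\eps\ll n^{-\nu/\lambda}$, take $\mu$ as in Step 3, and put
$$z=\eps e^{-\nu y},\qquad\phi^\circ=z+z^2-(\eps+\eps^2)e^{-\mu y},\qquad\phi=[\phi^\circ]_0^1 .$$
The function $\phi^\circ$ has the sign of $-y$, and $\phi\ge c\eps$ on $[-2,-1]$, which gives (\ref{mid}). We have $\phi\le2z$. Also $\phi\ge\phi^\circ-z^3$, because $z+z^2-1\le z^3$. Hence for $y\le0$,
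$$Q\phi-\phi\ge(m(2\nu)-1)z^2-m(3\nu)z^3+(1-m(\mu))\eps e^{-\mu y}.$$
While $z\le z_0:=(m(2\nu)-1)/m(3\nu)$, the left side of (\ref{L}) is therefore at least $c\eps e^{-\mu y}-C\delta$. The right side is at most $C\delta+Ce^{\gamma x_0}\eps e^{(\gamma-\nu)y}$. So (\ref{L}) holds on $[-\ell,0]$, where $\eps e^{\nu\ell}=z_0$. By (\ref{dist}), $\Delta\le C\eps^{\lambda/\nu}=o(1/n)$, and (\ref{power}) concludes.

\emph{Case d.} Keep $L,\tau,\omega$ from Step 3, now with $\omega<\pi/2$. Choose $\omega_1>\omega$ and $\eta>0$ with $\omega_1(1+2\eta)<\pi/2$. Put $\ell=(1+\eta)L$ and
$$f(y)=\cos(\omega_1y_-/L),\quad\zeta(y)=y_--\log(1+y_-),\quad\phi=\min\{1,\,1-f+L^{-3/2}\zeta\}.$$
Condition (\ref{mid}) holds because $\delta=O(L^{-2})$. For large $n$ the truncation at $1$ is inactive on $[-(1+2\eta)L,\infty)$, so it changes $Q\phi$ by $O(L^{-3})$ on $[-\ell,0]$. On that interval $f\ge c$, and
$$Qf\le(1-\tau\omega_1^2)f+CL^{-2}e^{\gamma y}+O(L^{-3}),\qquad Q\zeta-\zeta\ge c(1+|y|)^{-2}.$$
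The first bound is Taylor's formula for $\cos(\omega_1y/L)$, together with $E^*(y-Y)_+^2\le Ce^{\gamma y}$. The second holds because $\zeta$ is convex, $\zeta''=(1+|y|)^{-2}$ for $y<0$, $E^*Y=0$ and $P^*(Y\ge1)>0$. Since $1-\phi\le f$, the left side of (\ref{L}) is at least
$$\tau(\omega_1^2-\omega^2)f+\frac{cL^{-3/2}}{(1+|y|)^2}-CL^{-2}e^{\gamma y}-O(L^{-3})\ge\frac{c'L^{-3/2}}{(1+|y|)^2}.$$
As $\phi\le CL^{-3/2}y^2$, the right side is at most $Ce^{\gamma y}\{L^{-2}+e^{\gamma x_0}L^{-3/2}(1+y^2)\}$. So (\ref{L}) holds, $\Delta\le Cn^{-1-\eta}$, and (\ref{power}) concludes.

\emph{Case e.} Since $M'(\lambda)<0$, there is $\mu\in(0,\gamma)$ with $m(-\mu)<1$. Put $\phi=(1-e^{\mu y})_+$. For $y\le0$ the left side of (\ref{L}) is at least $(1-e^{\lambda\delta}m(-\mu))e^{\mu y}$, and the right side is at most $Ce^{\gamma y}(\delta+e^{\gamma x_0})$. For small fixed $\delta$, (\ref{mid}) holds and (\ref{L}) holds for all $y\le0$. Letting $\ell\to\infty$ in (\ref{dist}) gives $\Delta=0$. \fin

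\begin{rem}\rm
By the monotonicity used in Step 2, a detected positive offset $\delta_n$ is detected uniformly over all $\tilde g\ge g(\cdot+\delta_n)$. Two boundary cases are not fully settled. For $\nu=\lambda/2$ we obtain the exponent but not the exact order, and for $M(\lambda)=1$ we do not give the rate for negative offsets.
\end{rem}

\begin{rem}\rm
The first sample need not be blank. Suppose that its signal is $Y_0$, and that the second signal has the law of $Y_0+Y$ with independent terms. Then (\ref{model}) holds with $Y_0+Z$ in place of $Z$. This includes any two Gaussian signals with different variances. The statements on level and detection carry over. So do the lower bounds, when the law of $Y_0$ is unrestricted under $H_0$.
\end{rem}

\section{Example: a Gaussian signal}

Let $Y\sim{\cal N}(\theta,1)$ with $\theta\ge0$, so that $M(t)=\exp(t^2/2-\theta t)$. For a Gaussian noise $\lambda=\infty$, and the detection rate is $n^{-1/2}$ for every $\theta$.

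Now let the noise be logistic or Laplace with scale $1/\lambda$, and put $q=\theta/\lambda$. Then $M(\lambda)>1$ exactly when $q<1/2$, and $M'(\lambda)>0$ exactly when $q<1$. In the latter case $\nu/\lambda=2(1-q)$. Proposition \ref{p3} gives Table \ref{tab}.

\begin{table}[h]
\caption{Smallest detectable offsets. ``None'' means that no test has power above its level against small fixed offsets of that sign.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $\delta>0$ & $\delta<0$\\
\hline
$0\le q<1/2$ & $n^{-1/2}$ & $n^{-1/2}$\\
$1/2<q<3/4$ & $n^{-1/2}$ & none\\
$q=3/4$ & $n^{-1/2+o(1)}$ & none\\
$3/4<q<1$ & $n^{-2(1-q)}$ & none\\
$q=1$ & $\pi^2\lambda/(8\log^2n)$, sharp & none\\
$q>1$ & none & none\\
\hline
\end{tabular}
\end{center}
\end{table}

If the noise law were known, we would be in Case 1 of \cite{bp} and every entry would be $n^{-1/2}$. With an unknown noise law, raising the mean of the signal makes small offsets harder to detect. A centred signal avoids this loss: if $EY=0$, then $M(\lambda)>1$ for every $\lambda>0$, so the rate is $n^{-1/2}$ in both directions for every noise satisfying $(A_3)$.

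\end{document}
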